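\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}_{\mH}}
\newcommand{\op}{_{\mathrm{OP}}}
\newcommand{\hs}{_{\mathrm{HS}}}
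\allowdisplaybreaks

\title{On a Root-$n$ Criterion for Generalized Sliced Inverse Regression and Its Exact Rates with Sobolev Kernels on Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rate of Generalized Sliced Inverse Regression (GSIR) was recently sharpened to nearly $n^{-1/3}$ by analyzing the regression operator. Since the target of GSIR is a $\sigma$-field, we study instead the distance from an estimated predictor to the functions measurable with respect to a sufficient $\sigma$-field. For bounded kernels with dense Hilbert spaces, GSIR with a fixed Tikhonov parameter attains the rate $n^{-1/2}$ for every link if the kernel integral operator preserves these functions. When they have infinite codimension, this nonlinear form of the linearity condition is also necessary for deterministic tuning.

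We then take a closed $p$-dimensional manifold, the Sobolev kernel given by the $s$th power of the weighted Laplacian, and a sufficient predictor $f$, with the manifold, the density and $f$ analytic. If $f$ is isoparametric, the rate is $n^{-1/2}$. Otherwise, over links of noninteger H\"older order $r$ that are smooth near the critical values of $f$, the exact rate of the version GSIR-II is $n^{-\bar r/(2\bar r+p)}$, where $\bar r=\min(r+1,2s)$ if $f$ is transnormal and $\bar r=\min(r,2s)$ if it is not. The lower bound holds for one fixed binary response, even under oracle tuning. In these two cases the recently sharpened rate cannot be improved. Finally, on a design with two clusters, no linear smoother that retains a reference signal beats the rate of $p$-dimensional regression uniformly over piecewise affine predictors.
\end{abstract}

\noindent\textbf{Keywords}: sufficient dimension reduction, Generalized Sliced Inverse Regression, linearity condition, isoparametric function, curse of dimensionality, convergence rate

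\section{Introduction}

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a few functions of it without losing information about a response $Y$. In linear SDR the model is
\[
Y\indep X\mid B^\top X .
\]
The basic theorem of the subject is due to \citet{Li1991}: if $E(X\mid B^\top X)$ is linear, then sliced inverse regression estimates vectors in the column space of $B$ at the rate $n^{-1/2}$. No smoothness is asked of the link, that is, of the way the law of $Y$ varies with $B^\top X$.

Nonlinear SDR \citep{Lee2013} assumes instead that
\begin{equation}\label{eq:sdr}
Y\indep X\mid f(X)
\end{equation}
for a function $f$ with values in $\R^d$. At most the $\sigma$-field generated by $f(X)$ can be identified. A standard estimator is Generalized Sliced Inverse Regression (GSIR), which is built on a regression operator between two reproducing kernel Hilbert spaces (RKHS). \citet{LiSong2017} obtained for it a rate that is at best $n^{-1/4}$. Assuming that the eigenvalues of the covariance operator decay like $j^{-\alpha}$, \citet{Choi2026a} improved the best rate to
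\begin{equation}\label{eq:ctl}
n^{-\alpha/(3\alpha+1)} .
\end{equation}
They stress that \eqref{eq:ctl} is faster than the $n^{-1/4}$ needed in semiparametric inference, and that it does not display the dimension $p$ of $X$. In their later work on causal inference, the exponent determines which downstream procedures can be justified \citep{Choi2026b}.

Two questions remain. Is \eqref{eq:ctl} the true rate of GSIR? And does GSIR gain anything from the structure \eqref{eq:sdr}, or is $p$ only hidden in $\alpha$? An analysis of the regression operator cannot answer them. It counts all of the regularization bias as error, whereas a bias that turns one function of $f(X)$ into another keeps the estimate inside the target $\sigma$-field. We therefore measure the distance from an estimated predictor to the set of all functions of $f(X)$, and obtain three results.

First, we find the counterpart of Li's linearity condition, for any bounded kernel with a dense RKHS. If the kernel integral operator maps functions of $f(X)$ to functions of $f(X)$, then GSIR with a \emph{fixed} Tikhonov parameter has error $O_p(n^{-1/2})$. No condition on smoothness, rank or eigenvalue decay is needed. If it does not, and the functions of $f(X)$ have infinite codimension, then no deterministic tuning gives this rate for every link (Theorem~\ref{thm:rootn}).

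Second, we determine the exact rate for Sobolev kernels on a compact manifold without boundary (Theorems~\ref{thm:exact} and~\ref{thm:tri}). This is our main result. Take the kernel of order $s$ defined by the weighted Laplacian $\Delta_\rho$, let the manifold, the density and $f$ be analytic, and consider links of noninteger H\"older order $r$ that are smooth near the critical values of $f$. For $d=1$ and $r<2s-1$, the rate of the version GSIR-II is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Geometry of the sufficient predictor & Rate\\
\hline
$|\nabla f|^2$ and $\Delta_\rho f$ are both functions of $f$ & $n^{-1/2}$\\
$|\nabla f|^2$ is a function of $f$, but $\Delta_\rho f$ is not & $n^{-(r+1)/(2r+2+p)}$\\
$|\nabla f|^2$ is not a function of $f$ & $n^{-r/(2r+p)}$\\
\hline
\end{tabular}
\end{center}
On the uniform sphere, $f=x_1^2+x_2^2$ belongs to the first line and $f=x_1x_2$ to the last, where the rate is that of regression with no reduction at all. In the last two lines the lower bound holds for a single binary response, simultaneously for all Tikhonov parameters in $(0,1]$. In those cases we also show that \eqref{eq:ctl} is sharp.

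Third, we show that the curse is not an artifact of Sobolev kernels. On a design with two clusters, every linear smoother that retains a reference signal has worst-case error at least of order $n^{-r/(2r+p)}$ over piecewise affine predictors (Theorem~\ref{thm:linear}).

The closest statistical work concerns the estimation of regression functions. Optimal rates for kernel ridge regression are given by \citet{Caponnetto2007} and \citet{Fischer2020}, and for conditional mean embeddings by \citet{LiMeunier2022}. Our bound on the sampling error follows their method. \citet{LiZhangLin2023} and \citet{Meunier2024} prove that ridge regression saturates. The idea of controlling all small Tikhonov parameters by one reference value appears in \citet{LiZhangLin2024}. \citet{Juditsky2009} study composite functions whose inner function ranges over a smoothness class, and \citet{Suzuki2021} give lower bounds for linear estimators under low-dimensional structure. Such lower bounds do not pass to our error, which can be of order $n^{-1/2}$ while the regression function is estimated inconsistently. That an estimated predictor should not be compared directly with $f$ is pointed out by \citet{TangLi2024}.

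Reducing subspaces of a covariance operator are the basis of envelope models \citep{Cook2010}. In geometry it is known that averaging over the leaves of a Riemannian foliation commutes with the Laplacian when the mean curvature is basic; see \citet{Park1996}, \citet{Lytchak2018} and \citet{Mendes2020}. The first line of the table rests on a version of this fact. Our contribution is to identify it as the condition governing GSIR, and to find the exact statistical cost of its failure.

Section~\ref{sec:back} reviews GSIR and defines the error. Sections~\ref{sec:rootn}, \ref{sec:exact} and~\ref{sec:linear} present the three results in turn, and Section~\ref{sec:disc} discusses their scope. The Appendix contains the proofs.

\section{Backgrounds of GSIR and its error}\label{sec:back}

\subsection{Mathematical background and notations}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The symbols $E_n$, $\var_n$, $\cov_n$ and $\sd_n$ denote sample moments. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2=L_2(P_X)$, and understand measurability up to null sets. Constants $c,C>0$ may change from line to line. We write $a\preceq b$ for $a\le Cb$, $a\asymp b$ for $a\preceq b\preceq a$, and $a\wedge b$ for $\min(a,b)$. For nonnegative random variables, $Z_n\succeq_p a_n$ means $a_n/Z_n=O_p(1)$.

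\begin{assumption}\label{as:kernel}
The kernels $\kappa_X$ and $\kappa_Y$ are bounded and measurable. Their RKHS's $\mH_X$ and $\mH_Y$ are separable, and are dense modulo constants in $L_2(P_X)$ and $L_2(P_Y)$.
\end{assumption}

Let $\Sigma=\Sigma_{XX}$ and $\Sigma_{XY}$ be the covariance and cross-covariance operators, with sample versions $\wh\Sigma$ and $\wh\Sigma_{XY}$. Let $\mH\subseteq\mH_X$ be the closure of $\ran(\Sigma)$. Define $J:\mH\to L_2$ by $Ju=u-Eu(X)$, and put $T=JJ^*$. Then $\Sigma=J^*J$ on $\mH$, and $T$ is injective on functions of mean zero. Up to an additive constant, $(Tu)(x)=\cov\{\kappa_X(x,X),u(X)\}$.

\subsection{Two versions of GSIR}

For a Tikhonov parameter $\ep>0$, let
\[
R_\ep=(\Sigma+\ep I)^{-1}\Sigma_{XY},\qquad \wh R_\ep=(\wh\Sigma+\ep I)^{-1}\wh\Sigma_{XY}.
\]
For $g\in\mH_Y$ put $m_g=E\{g(Y)\mid X\}-Eg(Y)$. Since $\Sigma_{XY}g=J^*m_g$,
\begin{equation}\label{eq:filter}
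JR_\ep g=T(T+\ep I)^{-1}m_g .
\end{equation}
\citet{Choi2026a} distinguish two versions of GSIR. By the singular value decomposition, the $j$th predictor of either version is a multiple of
\[
\wh\eta_j=\wh R_\ep\,\wh g_j .
\]
Here $\wh g_j$ is the $j$th unit eigenvector of $\wh R_\ep^*\wh R_\ep$ for GSIR-I, and of $\wh\Sigma_{YX}\wh R_\ep$ for GSIR-II. The normal equation shows that $u=\wh R_\ep g$ satisfies
\begin{equation}\label{eq:normal}
\var_n(u)+\ep\|u\|_{\mH}^2=\langle g,\wh\Sigma_{YX}\wh R_\ep g\rangle_{\mH_Y}=\cov_n\{g(Y),u(X)\}\le\sd_n(g)\,\sd_n(u).
\end{equation}
We call $Y$ \emph{binary} if it takes the values $\pm1$. In that case both versions return a multiple of
\[
\wh u_\ep=(\wh\Sigma+\ep I)^{-1}\cov_n\{\kappa_X(\cdot,X),Y\}.
\]

\subsection{Error relative to a $\sigma$-field}

Let $\mG$ be a sub-$\sigma$-field of $\sigma(X)$ with $Y\indep X\mid\mG$. Let $\Pi=E(\cdot\mid\mG)$, viewed as a projection in $L_2$, and let $Q=I-\Pi$. Write $\dist(u)$ for the distance in $\mH_X$ from $u$ to the $\mG$-measurable members of $\mH_X$. We use the two errors
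\[
\err(u)=\frac{\|Qu\|}{\sd_n(u)},\qquad \err_{\mH}(u)=\frac{\dist(u)}{\sd_n(u)},
\]
with the value $\infty$ if $\sd_n(u)=0$. Thus $\err(u)^2$ is the variance of the standardized predictor that $\mG$ leaves unexplained. Neither error depends on the scale of $u$ or on the choice of generators of $\mG$. Both increase when $\mG$ shrinks, so a lower bound for a sufficient $\mG$ also holds for the central $\sigma$-field. For a binary response, \eqref{eq:normal} gives $\sd_n(\wh u_\ep)\le1$, and hence
\begin{equation}\label{eq:binary}
\err(\wh u_\ep)\ge\|Q\wh u_\ep\|,\qquad \err_{\mH}(\wh u_\ep)\ge\dist(\wh u_\ep).
\end{equation}

\section{Root-$n$ convergence of GSIR}\label{sec:rootn}

By \eqref{eq:filter}, regularization applies a function of $T$ to a $\mG$-measurable function. This suggests the following condition, which does not involve $Y$.

\begin{definition}
The $\sigma$-field $\mG$ is \emph{reducing} if $x\mapsto\cov\{\kappa_X(x,X),u(X)\}$ is $\mG$-measurable for every $\mG$-measurable $u\in L_2$. Equivalently, $T\Pi=\Pi T$.
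\end{definition}

Suppose $X$ has a density and identity covariance, $\mG=\sigma(B^\top X)$, and the kernel is linear. The definition then says that $\cov\{X,u(B^\top X)\}$ always lies in the column space of $B$. This is the linearity condition. The next theorem shows that the definition plays the same role for dense kernels. Recall that $\mG$ is \emph{complete} if a $\mG$-measurable $u\in L_2$ with $E\{u(X)\mid Y\}=0$ must vanish.

\begin{theorem}\label{thm:rootn}
Suppose Assumption~\ref{as:kernel} holds.
\begin{enumerate}
\item[(a)] Let $\mG$ be reducing, $Y\indep X\mid\mG$, and $\ep>0$ fixed. Then all members of $\ran(R_\ep)$ are $\mG$-measurable, and $\|\wh R_\ep-R_\ep\|\hs=O_p(n^{-1/2})$. For both versions of GSIR and each fixed $j\le\rank(\Sigma_{XY})$,
\[
\err(\wh\eta_j)+\err_{\mH}(\wh\eta_j)=O_p(n^{-1/2}).
\]
If $\mG$ is complete, then $\ran(R_\ep)$ generates $\mG$.
\item[(b)] Suppose $\mG$ is not reducing and $\ran(Q)$ is infinite-dimensional. For every deterministic sequence $\ep_n\in(0,1]$ there is a binary response, dependent on $X$ and with $Y\indep X\mid\mG$, for which $\err(\wh u_{\ep_n})$ is not $O_p(n^{-1/2})$.
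\end{enumerate}
\end{theorem}

In part (a) the link is only measurable, and the unregularized regression operator need not exist. Symmetry is one source of examples. If a compact group preserves $P_X$ and $\kappa_X$, then its invariant $\sigma$-field is reducing, because $T$ commutes with the group action. Thus $\sigma(B^\top X,|X|)$ is reducing for a spherically distributed $X$ and a Gaussian kernel. The next section gives examples that do not come from a group.

\section{Exact convergence rate with Sobolev kernels}\label{sec:exact}

\subsection{An index of the sufficient predictor}

To measure how far $\mG$ is from being reducing, we use kernels for which the inverse of $T$ is a differential operator. Let $W^j$ denote the $L_2$ Sobolev space of order $j$.

\begin{assumption}\label{as:geom}
\begin{enumerate}
\item[(i)] $X$ has a smooth positive density $\rho$ on a compact connected $p$-dimensional Riemannian manifold $\Omega_X$ without boundary.
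\item[(ii)] For an integer $s>p/2$, $\mH_X=W^s$ with squared norm $\|L^{1/2}u\|^2+(\int u\,d\mathrm{vol})^2$. Here $L$ is an elliptic differential operator of order $2s$ with smooth real coefficients. It is symmetric and nonnegative in $L_2$, and its null space consists of the constants.
\item[(iii)] $\mG=\sigma\{f(X)\}$, where $f:\Omega_X\to\R^d$ is smooth, $d<p$, and the differential of $f$ has rank $d$ almost everywhere.
\end{enumerate}
\end{assumption}

The usual spline kernel, which does not depend on $\rho$, corresponds to $L=\rho^{-1}(-\Delta)^s$. Another choice is $L=(-\Delta_\rho)^s$, where $\Delta_\rho u=\rho^{-1}\mathrm{div}(\rho\nabla u)$. The two agree up to a constant factor when $X$ is uniform. In all cases $T=L^{-1}$ on functions of mean zero, so \eqref{eq:filter} becomes
\begin{equation}\label{eq:resolvent}
JR_\ep g=(I+\ep L)^{-1}m_g .
\end{equation}
By Weyl's law, the eigenvalue assumption of \citet{Choi2026a} holds with $\alpha=2s/p$.

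The chain rule gives smooth functions $a_\gamma$ on $\Omega_X$ such that, for every smooth $h$ on $\R^d$,
\begin{equation}\label{eq:chain}
L(h\circ f)=\sum_{1\le|\gamma|\le2s}a_\gamma\,(\partial^\gamma h)\circ f .
\end{equation}
Explicitly, $\gamma!\,a_\gamma(x)$ is the value at $x$ of $L[\{f-f(x)\}^\gamma]$.

\begin{definition}
The \emph{index} $q$ of $f$ is the largest $|\gamma|$ for which $a_\gamma$ is not $\mG$-measurable. If there is no such $\gamma$, then $q=0$.
\end{definition}

Our condition on the link is ordinary H\"older smoothness, of a noninteger order $r>0$.

\begin{assumption}\label{as:link}
Model \eqref{eq:sdr} holds, and $E\{g(Y)\mid X\}=h_g\{f(X)\}$, where the family $\{h_g:\|g\|_{\mH_Y}\le1\}$ is bounded in $C^r(\R^d)$. If $q<2s$, this family is also bounded in $C^{2s}$ on some neighborhood of the critical values of $f$.
\end{assumption}

\subsection{Matching upper and lower bounds}

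\begin{theorem}\label{thm:exact}
Suppose Assumptions~\ref{as:kernel} and~\ref{as:geom} hold, $q\ge1$, and $r>0$ is not an integer. Put
\[
\bar r=(r+2s-q)\wedge2s,\qquad \delta_n=n^{-\bar r/(2\bar r+p)} .
\]
\begin{enumerate}
\item[(a)] Let the response satisfy Assumption~\ref{as:link}, and let $\ep_n\asymp n^{-2s/(2\bar r+p)}$. For each fixed $j\le\rank(\Sigma_{XY})$, the $j$th predictor of GSIR-II satisfies $\err(\wh\eta_j)=O_p(\delta_n)$.
\item[(b)] There is a binary response, dependent on $X$, satisfying Assumption~\ref{as:link} and the same for all $n$, such that
\[
\inf_{0<\ep\le1}\err(\wh u_\ep)\succeq_p\delta_n .
\]
\item[(c)] If $r>3s$, the response in (b) satisfies $\Sigma_{XY}=\Sigma^2S_{XY}$ for a bounded operator $S_{XY}$, and
\[
\inf_{0<\ep\le1}\err_{\mH}(\wh u_\ep)\succeq_p n^{-\alpha/(3\alpha+1)},\qquad\alpha=2s/p .
\]
\end{enumerate}
\end{theorem}

The infima are taken after the data are seen. Parts (b) and (c) therefore cover cross-validation and every other rule for choosing $\ep\in(0,1]$, for both versions of GSIR. The link in (b) is infinitely differentiable near the critical values of $f$. If $d=1$ and $r>1$ it can be taken strictly increasing, so that $\mG$ is the central $\sigma$-field.

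In part (c) the smoothness condition of \citet{Choi2026a} holds with $\beta=1$, and their upper bound is \eqref{eq:ctl}. That bound is thus sharp, even when the estimate is allowed to approach any $\mG$-measurable function.

Parts (a) and (b) say that the structure \eqref{eq:sdr} is worth exactly $2s-q$ derivatives to GSIR, up to saturation. The reason is that $(I+\ep L)^{-1}$ smooths at the scale $\ep^{1/(2s)}$. The top coefficients in \eqref{eq:chain} describe how much it blurs the link at each point. If the blur is the same all along a level set of $f$, then the leading part of the bias is again a function of $f$.

\subsection{Three geometric regimes}

For the weighted Laplacian the index has only three possible values. Call $f=(f_1,\dots,f_d)$ \emph{transnormal} if all the inner products $\nabla f_i\cdot\nabla f_k$ are $\mG$-measurable. Call it \emph{isoparametric} if, in addition, all the $\Delta_\rho f_i$ are $\mG$-measurable. For $d=1$ and constant $\rho$ these are measurable versions of the classical notions.

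\begin{theorem}\label{thm:tri}
Suppose Assumptions~\ref{as:kernel} and~\ref{as:geom} hold with $L=(-\Delta_\rho)^s$, and that $\Omega_X$, its metric, $\rho$ and $f$ are real analytic.
\begin{enumerate}
\item[(a)] If $f$ is isoparametric, then $\mG$ is reducing, and Theorem~\ref{thm:rootn} gives the rate $n^{-1/2}$ for every link.
\item[(b)] If $f$ is transnormal but not isoparametric, then $q=2s-1$, and Theorem~\ref{thm:exact} holds with $\bar r=(r+1)\wedge2s$.
\item[(c)] If $f$ is not transnormal, then $q=2s$, and Theorem~\ref{thm:exact} holds with $\bar r=r\wedge2s$.
\end{enumerate}
\end{theorem}

In case (c) the rate is faster than $n^{-1/4}$ if and only if $r>p/2$. This is also the requirement for a nonparametric regression on the whole of $X$. On the sphere, the same geometry decides root-$n$ convergence for the Gaussian kernel.

\begin{corollary}\label{cor:gauss}
Let $X$ be uniform on the sphere $S^p\subset\R^{p+1}$, let $\kappa_X$ be a Gaussian kernel of any fixed bandwidth, and let $f$ be real analytic and satisfy Assumption~\ref{as:geom}(iii). Then $\sigma\{f(X)\}$ is reducing if and only if $f$ is isoparametric.
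\end{corollary}

All three regimes occur on the uniform sphere with $p\ge2$.
\begin{itemize}
\item For a matrix $B$ with orthonormal columns, $B^\top x$ and $|B^\top x|^2$ are isoparametric. So are the polynomials of \citet{Munzner1980}. These include the quartics of \citet{Ferus1981}, many of which have level sets that are not orbits of any group of isometries.
\item For $f=4x_1^3-3x_1$ we have $|\nabla f|^2=9(1-f^2)$ and $\Delta f=-9f-3(p-1)(f+2x_1)$. Since $x_1$ is not a function of $f$, this is case (b).
\item For $f=x_1x_2$ we have $|\nabla f|^2=x_1^2+x_2^2-4f^2$, so this is case (c).
\end{itemize}
The distribution of $X$ matters as well. With the usual spline kernel and the linear predictor $f=x_1$, the top coefficient in \eqref{eq:chain} is $(-1)^s(1-f^2)^s/\rho$. Unless $\rho$ is a function of $x_1$, we have $q=2s$, and GSIR has the $p$-dimensional rate even in this single-index model.

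\section{Extension to arbitrary linear smoothers}\label{sec:linear}

One might hope to avoid the slow rate with a different kernel or regularizer. For a binary response, any such choice made from $X_1,\dots,X_n$ alone gives a predictor of the form
\begin{equation}\label{eq:lin}
\wh u=\sum_{i=1}^nY_iw_i ,
\end{equation}
where the functions $w_i\in L_2$ depend only on $X_1,\dots,X_n$. We assume $E\|w_i\|^2<\infty$, and define the mean smoother by $Sm=E\sum_im(X_i)w_i$.

Let $X$ be uniform on two disjoint translates $A$ and $B$ of $[0,1]^p$, and let $x$ denote the local coordinate in either cube. Let $\mathcal M_r$ be the set of binary models with $E(Y\mid X)=h\{f(X)\}$, where $f$ is real and affine on each cube, $|f|\le10$, and $\|h\|_{C^r(\R)}\le1/2$. The predictors $f$ thus form a finite-dimensional family. Write $Q_f=I-E\{\cdot\mid f(X)\}$.

The scale of $\wh u$ is arbitrary, so we compare its error with the fraction of a reference signal that it retains. With $S$ extended linearly to complex functions, this fraction is
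\[
G_n=|\langle Se,e\rangle|/\|e\|^2,\qquad e=1_A\exp(2\pi ix_1).
\]
If the bias of $\wh u$ tends to zero for the real and imaginary parts of $e$, then $G_n\to1$.

\begin{theorem}\label{thm:linear}
For $p\ge2$ and $r>0$ there is $c=c(p,r)>0$ such that, for this design, every $n$ and every estimator \eqref{eq:lin},
\[
\sup_{\mathcal M_r}\big(E\|Q_f\wh u\|^2\big)^{1/2}\ge c\,G_n\,n^{-r/(2r+p)} .
\]
\end{theorem}

The proof shows that a smoother which respects the level sets of all these predictors must treat a frequency and its double almost alike. It must then pass high frequencies in many directions, and the noise with them.

\section{Concluding Discussions}\label{sec:disc}

Whether GSIR avoids the curse of dimensionality depends on how the sufficient $\sigma$-field fits the kernel and the distribution of $X$. If the $\sigma$-field is reducing, the Tikhonov parameter can be held fixed and the rate is parametric. In the setting of Theorem~\ref{thm:tri}, GSIR otherwise gains at most one derivative over regression in $p$ dimensions.

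Several limits of these results should be kept in mind. Our error measures how close an estimated predictor is to being $\mG$-measurable. It does not say how many predictors are needed to generate $\mG$. For nonbinary responses, the upper bound in Theorem~\ref{thm:exact} is proved only for GSIR-II. The exact rates are proved for Sobolev kernels on manifolds without boundary; for the Gaussian kernel we have the root-$n$ criterion, but not the exact rate when it fails. Lastly, the lower bounds concern GSIR and linear smoothers. They leave room for methods that use the responses to learn the kernel, and Theorem~\ref{thm:exact} indicates what such a method should aim for, namely a kernel under which $f$ has a small index.

\appendix
\section*{Appendix}

\section{Proofs of results in Section \ref{sec:rootn}}

For $\tau>0$, let $\mE_\tau$ be the event that, as quadratic forms on $\mH$,
\[
\tfrac12(\Sigma+\tau I)\le\wh\Sigma+\tau I\le2(\Sigma+\tau I).
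\]
It depends only on $X_1,\dots,X_n$, and it implies $\mE_\ep$ for all $\ep\ge\tau$. Let $\Pi_V$ denote the projection onto a subspace $V$ of $L_2$.

\begin{lemma}\label{lem:noise}
Let $Y$ be binary with $|E(Y\mid X)|\le1/2$. Let $V\subseteq\ran(Q)$ have dimension $D$, and suppose that each $v\in V$ admits $\wt v\in\mH$ with
\[
\|J\wt v-v\|\le\|v\|/8,\qquad \tau\|\wt v\|_{\mH}^2\le\|v\|^2/64 .
\]
Then, on $\mE_\tau$ and for each $\ep\in(0,\tau]$,
\[
P\big\{\|\Pi_VJ\wh u_\ep\|^2\le D/(48n)\mid X_1,\dots,X_n\big\}\le Ce^{-cD},
\]
where $c$ and $C$ are absolute constants.
\end{lemma}

\begin{proof}
Let $U:\R^n\to L_2$ be the linear map that takes the vector of responses to $J\wh u_\ep$. Given $v\in V$, put $y_i=\wt v(X_i)-E_n\wt v$. On $\mE_\tau$,
\[
|y|^2=n\langle\wt v,\wh\Sigma\wt v\rangle_{\mH}\le2n(\|J\wt v\|^2+\tau\|\wt v\|_{\mH}^2)\le3n\|v\|^2 .
\]
We have $Uy=J(\wt v-w)$, where $w=\ep(\wh\Sigma+\ep I)^{-1}\wt v$. Since $\|w\|_{\mH}\le\|\wt v\|_{\mH}$ and $\langle w,\wh\Sigma w\rangle_{\mH}\le\ep\|\wt v\|_{\mH}^2$,
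\[
\|Jw\|^2\le2\langle w,(\wh\Sigma+\tau I)w\rangle_{\mH}\le4\tau\|\wt v\|_{\mH}^2\le\|v\|^2/16 .
\]
Hence $\langle Uy,v\rangle\ge\|v\|^2/2$, and so $|U^*v|^2\ge\|v\|^2/(12n)$ for all $v\in V$. Therefore $\Pi_VU$ has $D$ singular values of size at least $(12n)^{-1/2}$. It follows that
\[
\|\Pi_VJ\wh u_\ep\|^2\ge F^2/(12n),
\]
where $F$ is the length of the projection of $(Y_1,\dots,Y_n)$ onto the $D$-dimensional space $U^*V$.

Given $X_1,\dots,X_n$, the responses are independent, lie in $[-1,1]$, and have variance at least $3/4$. Thus the conditional mean of $F^2$ is at least $3D/4$. Also, $F$ is a convex $1$-Lipschitz function of the responses. By Talagrand's inequality \citep[Theorem 7.12]{Boucheron2013}, it differs from its median by more than $t$ with probability at most $4e^{-t^2/16}$. The median is therefore at least $(3D/4)^{1/2}-8$, and $F^2\le D/4$ has probability at most $Ce^{-cD}$.
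\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rootn}]
(a) Each $m_g$ is $\mG$-measurable, and $T(T+\ep I)^{-1}$ commutes with $\Pi$. By \eqref{eq:filter}, $R_\ep g$ is $\mG$-measurable. Since the kernels are bounded, $\wh\Sigma-\Sigma$ and $\wh\Sigma_{XY}-\Sigma_{XY}$ are $O_p(n^{-1/2})$ in Hilbert--Schmidt norm. Hence
\[
\|\wh R_\ep-R_\ep\|\hs\le\ep^{-1}\|\wh\Sigma_{XY}-\Sigma_{XY}\|\hs+\ep^{-2}\|\wh\Sigma-\Sigma\|\op\|\Sigma_{XY}\|\hs=O_p(n^{-1/2}),
\]
and $\|Q\wh\eta_j\|\preceq\dist(\wh\eta_j)\le\|(\wh R_\ep-R_\ep)\wh g_j\|_{\mH}=O_p(n^{-1/2})$.

The $j$th sample eigenvalue of either version converges to a positive limit. This eigenvalue is $\|\wh\eta_j\|_{\mH}^2$ for GSIR-I and $\langle\wh g_j,\wh\Sigma_{YX}\wh R_\ep\wh g_j\rangle_{\mH_Y}$ for GSIR-II. As $\sd_n(\wh g_j)\preceq1$, \eqref{eq:normal} gives $\sd_n(\wh\eta_j)\succeq_p1$ in both cases. This proves the rates.

Now let $\mG$ be complete, and let $L_2^0(\mG)$ be the space of $\mG$-measurable functions of mean zero. If $u\in L_2^0(\mG)$ is orthogonal to every $m_g$, then $E\{u(X)\mid Y\}=0$ by Assumption~\ref{as:kernel}, so $u=0$. Thus the $m_g$ are dense in $L_2^0(\mG)$. On this space $T(T+\ep I)^{-1}$ is self-adjoint and injective, so it has dense range. Therefore $J\,\ran(R_\ep)$ is dense in $L_2^0(\mG)$, and it generates $\mG$.

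(b) Pass to a subsequence along which $\ep_n\to\ep_0\in[0,1]$.

Suppose $\ep_0>0$. The operator $T(T+\ep_0I)^{-1}$ does not commute with $\Pi$, because $T$ is a function of it. Being self-adjoint, it cannot leave $\ran(\Pi)$ invariant. So there is a $\mG$-measurable $m$ with $|m|\le1/2$ and $QT(T+\ep_0I)^{-1}m\ne0$. For the binary response with $E(Y\mid X)=m$, the norm $\|Q\wh u_{\ep_n}\|$ has a positive limit in probability along the subsequence. Now use \eqref{eq:binary}.

Suppose $\ep_0=0$. Take any nonconstant $\mG$-measurable $m$ with $|m|\le1/2$, and any $D$-dimensional $V\subseteq\ran(Q)$. Approximating a basis of $V$ by members of $J\mH$, we see that Lemma~\ref{lem:noise} applies for some fixed $\tau>0$. Moreover $P(\mE_\tau)\to1$, and eventually $\ep_n\le\tau$. Along the subsequence,
\[
\liminf P\{n\,\err(\wh u_{\ep_n})^2>D/48\}\ge1-Ce^{-cD}.
\]
Since $D$ is arbitrary, the claim follows.
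\end{proof}

\section{Proofs of results in Section \ref{sec:exact}}

Assumptions~\ref{as:kernel} and~\ref{as:geom} are in force in the four lemmas below, and $q\ge1$. Let $\mU$ be the open set of regular values in the image of $f$. The law of $f(X)$ is absolutely continuous, so $f(X)\in\mU$ almost surely by Sard's theorem. Over $\mU$ the map $f$ is a proper submersion. Hence $f(X)$ has a smooth positive density $\nu$ on $\mU$, and $z\mapsto E\{u(X)\mid f(X)=z\}$ is smooth on $\mU$ whenever $u$ is smooth on $f^{-1}(\mU)$.

For a link $h$ we write $m=h\circ f$ and $u_\ep=(I+\ep L)^{-1}m$. The first two lemmas determine the size of $Qu_\ep$.

\begin{lemma}\label{lem:upper}
If $h$ obeys the bounds in Assumption~\ref{as:link} and $\ep=b^{2s}\le1$, then
\[
\|m-u_\ep\|\preceq b^{r\wedge2s},\qquad\|Qu_\ep\|\preceq b^{\bar r},
\]
uniformly over such $h$.
\end{lemma}

\begin{proof}
Convolution with a kernel of high order gives a smooth $h_b$ with
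\begin{equation}\label{eq:approx}
\|h-h_b\|_\infty\preceq b^r,\qquad\|h_b\|_{C^j}\preceq b^{-(j-r)_+},\quad j=0,\dots,2s .
\end{equation}
Since $m-u_\ep=\ep L(I+\ep L)^{-1}m$,
\[
\|m-u_\ep\|\le\|m-h_b\circ f\|+\ep\|L(h_b\circ f)\|\preceq b^{r\wedge2s}.
\]
As $Qm=0$, this also proves the second bound when $q=2s$.

Let $q<2s$. By a partition of unity, $h$ agrees on $f(\Omega_X)$ with the sum of a function bounded in $C^{2s}$ and a function bounded in $C^r$ that is supported in a fixed compact set $K\subset\mU$. The first summand contributes $O(\ep)$ to $\|Qu_\ep\|$. We may therefore assume that $h$ is supported in $K$.

\emph{An averaged operator.} On $\mU$, define $\bar L=\sum_\gamma E\{a_\gamma\mid f=z\}\partial^\gamma$. For $\phi,\phi'\in C_c^\infty(\mU)$ we have $\int\phi\,(\bar L\phi')\,\nu\,dz=\langle\phi\circ f,L(\phi'\circ f)\rangle$, so $\bar L$ is symmetric and nonnegative. It is elliptic, because its principal symbol at $\xi\ne0$ is an average of the positive values taken by the symbol of $L$ at $d(\xi\cdot f)\ne0$.

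Regard $f(\Omega_X)$ as a subset of a large $d$-dimensional torus. Choose $\chi_1\in C_c^\infty(\mU)$ with $0\le\chi_1\le1$ and $\chi_1=1$ on an open set $\mU_1\supset K$. Choose a smooth positive weight $\wt\nu$ on the torus that equals $\nu$ on the support of $\chi_1$. The operator
\[
\wt L=\chi_1\bar L\chi_1+\wt\nu^{-1}\sum_{|\gamma|=s}(-\partial)^\gamma(1-\chi_1)\partial^\gamma
\]
is elliptic on the torus, is symmetric and nonnegative in $L_2(\wt\nu)$, and equals $\bar L$ on $\mU_1$. By elliptic regularity and interpolation, $\|\phi\|_{W^j}\asymp\|(I+\wt L)^{j/(2s)}\phi\|_{W^0}$ for $0\le j\le2s$. The spectral theorem then gives
\begin{equation}\label{eq:ell}
\|(I+\ep\wt L)^{-1}\phi\|_{W^j}\preceq\big(b^{-j}\|\phi\|_{W^0}\big)\wedge\|\phi\|_{W^j},\qquad0\le j\le2s .
\end{equation}
Let $w=(I+\ep\wt L)^{-1}h$. Applying the first bound in \eqref{eq:ell} to $h-h_b$ and the second to $h_b$, we obtain from \eqref{eq:approx}
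\begin{equation}\label{eq:wq}
\|w\|_{W^q}\preceq b^{-(q-r)_+}.
\end{equation}

\emph{Behavior away from $K$.} If a smooth $\zeta$ vanishes near $K$, then $(I+\ep\wt L)(\zeta w)=\ep[\wt L,\zeta]w$. The commutator has order at most $2s-1$, so \eqref{eq:ell} yields
\[
\|\zeta w\|_{W^{2s-1}}\preceq b\,\|\zeta'w\|_{W^{2s-1}},
\]
where $\zeta'$ equals one near the support of $\zeta$ and still vanishes near $K$. Use this $2s-1$ times, and then use $\|w\|_{W^{2s-1}}\preceq b^{1-2s}$. The result is $\|\zeta w\|_{W^{2s-1}}\preceq1$ for each such $\zeta$.

\emph{Comparison.} Take $\chi\in C_c^\infty(\mU_1)$ equal to one near $K$. By \eqref{eq:chain} and the definition of $q$,
\[
(I+\ep L)\{(\chi w)\circ f\}=m+\ep([\wt L,\chi]w)\circ f+\ep\sum_{|\gamma|\le q}(Qa_\gamma)\,\{\partial^\gamma(\chi w)\}\circ f .
\]
The operator $Q(I+\ep L)^{-1}$ is a contraction and annihilates the left-hand side. The coefficients of $[\wt L,\chi]$ vanish near $K$, so the second term on the right has norm $O(\ep)$. With \eqref{eq:wq} we conclude that $\|Qu_\ep\|\preceq\ep+\ep b^{-(q-r)_+}\preceq b^{\bar r}$.
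\end{proof}

\begin{lemma}\label{lem:lower}
There is a link $h\in C^r(\R^d)$, smooth outside a compact subset of $\mU$ and with $|h|\le1/2$, such that $\|Qu_\ep\|\ge c\,\ep^{\bar r/(2s)}$ for all $\ep\in(0,1]$.
\end{lemma}

\begin{proof}
By the definition of $q$, there is a unit vector $\xi\in\R^d$ for which
\[
\psi=Q\sum_{|\gamma|=q}\xi^\gamma a_\gamma\ne0 .
\]
The function $\psi$ is smooth on $f^{-1}(\mU)$, and $\Lambda(z)=E(\psi^2\mid f=z)$ is smooth on $\mU$. Choose $\chi\in C_c^\infty(\mU)$ with $\chi\ge0$ and $\chi\Lambda\not\equiv0$. Let $h_0$ be any function with bounded derivatives of all orders and $|h_0|\le1/4$, and set
\[
h(z)=h_0(z)+2a\chi(z)\sum_{j\ge1}2^{-jr}\cos(2^j\xi\cdot z).
\]
Since $r$ is not an integer, this Weierstrass series belongs to $C^r$. We fix $a>0$ so small that $|h|\le1/2$. If $d=1$, $r>1$ and $h_0'>0$, then a small $a$ also makes $h$ strictly increasing.

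Let $\lambda$ range over $2,4,8,\dots$, and put $e_\lambda=\exp(i\lambda\,\xi\cdot f)$ and $\theta=\ep\lambda^{2s}$. By an \emph{amplitude} we mean a smooth complex function on $\Omega_X$, possibly depending on $(\lambda,\ep)$, that is supported in $f^{-1}(\mathrm{supp}\,\chi)$ and bounded in every $C^k$ uniformly in $(\lambda,\ep)$. All estimates below are uniform in $\lambda$ and in $\ep\in(0,1]$.

\emph{Step 1: oscillatory integrals of $m$.} The phase $\xi\cdot f$ has no critical point on $f^{-1}(\mU)$. Repeated integration by parts gives $E(Ae_t)=O(|t|^{-k})$ for every amplitude $A$, every $k$, and $|t|\ge1$. Expand $m\,e_\lambda$ into exponentials. Exactly one term has frequency zero, and all others have frequency at least $\lambda/2$ in absolute value. Their coefficients are summable. Thus, for every $k$,
\begin{equation}\label{eq:osc-m}
E(mAe_\lambda)=a\lambda^{-r}E\{\chi(f)A\}+O(\lambda^{-k}).
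\end{equation}

\emph{Step 2: oscillatory integrals of $u_\ep$.} Let $\omega$ be the principal symbol of $L$ evaluated at $d(\xi\cdot f)$. It is smooth and positive on $f^{-1}(\mU)$, and
\[
L(Ae_\lambda)=\lambda^{2s}(\omega A+\lambda^{-1}B_\lambda A)e_\lambda,
\]
where the linear differential operator $B_\lambda$ maps amplitudes to amplitudes. Given an amplitude $A$, put $A'=A/(1+\theta\omega)$. Then $(1+\theta)A'$ and $A_1=\theta B_\lambda A'$ are amplitudes, and $(I+\ep L)(A'e_\lambda)=(A+\lambda^{-1}A_1)e_\lambda$. By the symmetry of $L$,
\begin{equation}\label{eq:iter}
E(u_\ep Ae_\lambda)=E(mA'e_\lambda)-\lambda^{-1}E(u_\ep A_1e_\lambda).
\end{equation}
By \eqref{eq:osc-m}, the first term on the right is $O\{\lambda^{-r}/(1+\theta)\}$. Iterate \eqref{eq:iter} $k$ times, where $k\ge r+2s$. Since $\|u_\ep\|\le1$, the remainder is $O(\lambda^{-k})$. Since $1+\theta\le2\lambda^{2s}$, we obtain $|E(u_\ep Ae_\lambda)|\preceq\lambda^{-r}/(1+\theta)$ for every amplitude. Inserting this bound for $A_1$ into \eqref{eq:iter} gives
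\begin{equation}\label{eq:osc-u}
E(u_\ep Ae_\lambda)=a\lambda^{-r}E\Big\{\frac{\chi(f)A}{1+\theta\omega}\Big\}+O\Big(\frac{\lambda^{-r-1}}{1+\theta}\Big).
\end{equation}

\emph{Step 3: a test function orthogonal to $\mG$.} Let $v=\chi(f)\psi e_\lambda$. Then $\Pi v=0$, so $E\{u_\ep(I+\ep L)v\}=E(mv)=0$. Splitting $u_\ep=\Pi u_\ep+Qu_\ep$, we find
\begin{equation}\label{eq:dual}
\ep\,|E(u_\ep\,\Pi Lv)|=|E\{Qu_\ep\,(I+\ep L)v\}|\preceq(1+\theta)\|Qu_\ep\| .
\end{equation}
To compute $\Pi Lv$, let $\phi$ be smooth on $\R^d$. The terms of \eqref{eq:chain} with $|\gamma|>q$ are orthogonal to $v$, so
\[
E\{(Lv)\,\phi(f)\}=\sum_{|\gamma|\le q}\int\chi(z)e^{i\lambda\xi\cdot z}E(\psi a_\gamma\mid f=z)\,\partial^\gamma\phi(z)\,\nu(z)\,dz .
\]
Integrate by parts, and note that $\sum_{|\gamma|=q}\xi^\gamma E(\psi a_\gamma\mid f=z)=\Lambda(z)$. This gives
\[
\Pi Lv=(-i\lambda)^q\{(\chi\Lambda)\circ f+\lambda^{-1}A_2\}e_\lambda
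\]
for an amplitude $A_2$. Now $E\{(\chi^2\Lambda)(f)/(1+\theta\omega)\}\ge c/(1+\theta)$. By \eqref{eq:osc-u} there is a dyadic $\lambda_0$, independent of $\ep$, such that $|E(u_\ep\Pi Lv)|\ge c\lambda^{q-r}/(1+\theta)$ for $\lambda\ge\lambda_0$. Together with \eqref{eq:dual},
\[
\|Qu_\ep\|\ge\frac{c\,\ep\lambda^{q-r}}{(1+\ep\lambda^{2s})^2}\qquad\text{for all dyadic }\lambda\ge\lambda_0\text{ and all }\ep\in(0,1].
\]
If $r>q$, take $\lambda=\lambda_0$ to get $c\ep$. If $r<q$, take the smallest dyadic $\lambda\ge\max(\lambda_0,\ep^{-1/(2s)})$ to get $c\ep^{(r+2s-q)/(2s)}$.
\end{proof}

In the next two lemmas, $b=b_n\asymp n^{-c_0}$ for some $c_0\in(0,1/p)$, and
\[
\tau=b^{2s},\qquad N=b^{-p}.
\]
For a real function $M$ of $(X,Y)$ with finite variance, define
\[
Z(M)=(\Sigma+\tau I)^{-1/2}\big[\cov_n\{\kappa_X(\cdot,X),M\}-\cov\{\kappa_X(\cdot,X),M\}\big].
\]

\begin{lemma}\label{lem:sample}
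We have $P(\mE_\tau)\to1$ and $E\|Z(M)\|_{\mH}^2\preceq N\var(M)/n$. On $\mE_\tau$, for all $\ep\ge\tau$ and $g\in\mH_Y$,
\[
\|J(\wh R_\ep-R_\ep)g\|\le2\|Z\{g(Y)-R_\ep g(X)\}\|_{\mH}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(x)=(\Sigma+\tau I)^{-1/2}\{\kappa_X(\cdot,x)-E\kappa_X(\cdot,X)\}$. By the Gagliardo--Nirenberg inequality, for $u\in\mH$,
\[
\|Ju\|_\infty^2\preceq\|Ju\|^{2-p/s}\|u\|_{\mH}^{p/s}\preceq N(\|Ju\|^2+\tau\|u\|_{\mH}^2).
\]
By duality, $\|\Phi(x)\|_{\mH}^2\le CN$ for all $x$. Also $E\Phi=0$ and $\|E\Phi\otimes\Phi\|\op\le1$.

We use the following dimension-free bound \citep[Lemma 1]{Oliveira2010}. For independent copies of a random vector with $\|\Phi\|_{\mH}^2\le K_0$ and $\|E\Phi\otimes\Phi\|\op\le1$,
\[
P\{\|(E_n-E)\Phi\otimes\Phi\|\op>1/4\}\le4n^2e^{-cn/K_0}.
\]
It passes from finite dimensions to $\mH$ by projection. Since
\[
(\Sigma+\tau I)^{-1/2}(\wh\Sigma-\Sigma)(\Sigma+\tau I)^{-1/2}=(E_n-E)\Phi\otimes\Phi-E_n\Phi\otimes E_n\Phi ,
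\]
and $E\|E_n\Phi\|_{\mH}^2\preceq N/n$, we get $P(\mE_\tau)\to1$.

For a centered $M$ we have $Z(M)=(E_n-E)(\Phi M)-E_n\Phi\,E_nM$. Each term has second moment at most $CN\var(M)/n$. Finally, $\ep R_\ep=\Sigma_{XY}-\Sigma R_\ep$ gives
\[
(\wh R_\ep-R_\ep)g=(\wh\Sigma+\ep I)^{-1}(\Sigma+\tau I)^{1/2}Z\{g(Y)-R_\ep g(X)\}.
\]
On $\mE_\tau$, the operator $(\Sigma+\ep I)^{1/2}(\wh\Sigma+\ep I)^{-1}(\Sigma+\ep I)^{1/2}$ has norm at most $2$. The last claim follows.
\end{proof}

\begin{lemma}\label{lem:small}
Let $Y$ be binary with $|E(Y\mid X)|\le1/2$. With probability tending to one, simultaneously for all $\ep\in(0,\tau]$,
\[
\|Q\wh u_\ep\|\ge c\,(N/n)^{1/2},\qquad\dist(\wh u_\ep)\ge c\,b^{-s}(N/n)^{1/2}.
\]
\end{lemma}

\begin{proof}
Near a regular point, choose a coordinate cube in which $f=(x_1,\dots,x_d)$. Let $\varrho$ be the density of $X$ in these coordinates. Fix a nonzero $\phi\in C_c^\infty\{(0,1)^p\}$. Take $D\asymp\ell^{-p}$ disjoint subcubes of side $\ell=C_0b$, with corners $x^{(k)}$, and let $V$ consist of the functions
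\[
v(x)=\varrho(x)^{-1}\sum_{k=1}^Dt_k\,(\partial_p^s\phi)\{(x-x^{(k)})/\ell\},\qquad t\in\R^D .
\]
Since $p>d$, integration over $x_p$ shows that $V\subseteq\ran(Q)$. We have $\|v\|^2\asymp\ell^p|t|^2$ and $\langle v,Lv\rangle\preceq\ell^{-2s}\|v\|^2$. For a large constant $C_0$, Lemma~\ref{lem:noise} therefore applies, with $J\wt v=v$ and $D\asymp N$.

Integrating by parts $s$ times in $x_p$ gives $|\langle u,v\rangle|\preceq b^s\|u\|_{\mH_X}\|v\|$ for $u\in\mH_X$. Subtracting a $\mG$-measurable function from $u$ does not change $\langle u,v\rangle$. Hence
\[
\|\Pi_Vu\|\le\|Qu\|,\qquad\|\Pi_Vu\|\preceq b^s\,\dist(u).
\]
It remains to make Lemma~\ref{lem:noise} uniform in $\ep$.

With probability $1-O(1/n)$, the points $X_i$ are at mutual distance at least $n^{-3/p}$. Then any $y\in\R^n$ can be interpolated by a sum of disjoint bumps with $\mH_X$-norm at most $n^C|y|$. So the map $u\mapsto\{u(X_i)-E_nu\}_{i\le n}$, from $\mH$ to the centered vectors, has a right inverse of norm at most $n^C$. The positive eigenvalues of $\wh\Sigma$ are thus at least $n^{-2C-1}$. The vector $\cov_n\{\kappa_X(\cdot,X),Y\}$ is bounded and lies in $\ran(\wh\Sigma)$. Hence $\ep\mapsto J\wh u_\ep$ is Lipschitz on $(0,1]$ with constant at most $n^{C_1}$.

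Apply Lemma~\ref{lem:noise} at each point of a grid in $(0,\tau]$ with spacing $n^{-C_1-1}$. The total failure probability is $O(n^{C_1+1}e^{-cD})$, which tends to zero because $D$ grows as a power of $n$. Passing from the grid to an arbitrary $\ep$ costs at most $1/n=o\{(N/n)^{1/2}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Take $\tau=\ep_n$, so that $b^{\bar r}\asymp(N/n)^{1/2}\asymp\delta_n$. By \eqref{eq:resolvent} and Lemma~\ref{lem:upper}, $\|QJR_\tau\|\op\preceq\delta_n$. For an orthonormal basis $\{g_k\}$ of $\mH_Y$, \eqref{eq:filter} gives
\[
\sum_k\var\{g_k(Y)-R_\tau g_k(X)\}\le4\sum_k\var\{g_k(Y)\}\le4\sup_y\kappa_Y(y,y).
\]
Lemma~\ref{lem:sample} then yields $\|J(\wh R_\tau-R_\tau)\|\hs=O_p(\delta_n)$. Thus $\|Q\wh\eta_j\|=O_p(\delta_n)$.

The $j$th eigenvalue of $\wh\Sigma_{YX}(\wh\Sigma+\ep I)^{-1}\wh\Sigma_{XY}$ is nonincreasing in $\ep$, and at $\ep=1$ it has a positive limit in probability. By \eqref{eq:normal}, $\sd_n(\wh\eta_j)\succeq_p1$.

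(b) Let $E(Y\mid X)=m=h\circ f$, with $h$ from Lemma~\ref{lem:lower}. Assumption~\ref{as:link} holds, and $m$ is not constant because $Qu_\ep\ne0$. By Lemma~\ref{lem:upper},
\[
\|\partial_\ep u_\ep\|=\ep^{-1}\|(I+\ep L)^{-1}(m-u_\ep)\|\preceq\ep^{(r\wedge2s)/(2s)-1},
\]
which is integrable on $(0,1]$. Let $Z^*=\sup_{\tau\le\ep\le1}\|Z(Y-u_\ep)\|_{\mH}$. Since $Z$ is linear, Lemma~\ref{lem:sample} gives
\[
EZ^*\le E\|Z(Y-u_1)\|_{\mH}+\int_\tau^1E\|Z(\partial_\ep u_\ep)\|_{\mH}\,d\ep\preceq(N/n)^{1/2}.
\]
By Lemmas~\ref{lem:lower} and~\ref{lem:sample}, on $\mE_\tau$,
\begin{equation}\label{eq:large}
\inf_{\tau\le\ep\le1}\|Q\wh u_\ep\|\ge c\,b^{\bar r}-2Z^* .
\end{equation}
Take $b=K_1n^{-1/(2\bar r+p)}$ with $K_1\ge1$ fixed. Then $b^{\bar r}=K_1^{\bar r}\delta_n$ and $(N/n)^{1/2}=K_1^{-p/2}\delta_n$. By Markov's inequality, the right-hand side of \eqref{eq:large} is at least $c\delta_n/2$ except with probability $CK_1^{-\bar r-p/2}$. Lemma~\ref{lem:small} covers $\ep\le\tau$. With \eqref{eq:binary},
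\[
\liminf_{n\to\infty}P\Big\{\inf_{0<\ep\le1}\err(\wh u_\ep)\ge cK_1^{-p/2}\delta_n\Big\}\ge1-CK_1^{-\bar r-p/2}.
\]
The constant $C$ does not depend on $K_1$, and $K_1$ is arbitrary. This proves (b).

(c) If $r>3s$, then $Lm\in W^s$ has mean zero, so $Lm=Jv$ for some $v\in\mH$. Thus $m-Em=TJv$ and $J^*m=\Sigma^2v$. Each $m_g$ is a bounded linear functional of $g$ times $m-Em$. This gives the factorization of $\Sigma_{XY}$.

Now $\bar r=2s$. Take $b=n^{-1/(6s+p)}$, so that $(N/n)^{1/2}=b^{3s}$ and $Z^*=o_p(b^{2s})$. For $\ep\ge\tau$, use \eqref{eq:large} and $\|Qu\|\preceq\dist(u)$. For $\ep\le\tau$, use the second bound of Lemma~\ref{lem:small}. With probability tending to one, $\dist(\wh u_\ep)\ge cb^{2s}$ for all $\ep\in(0,1]$. Since $b^{2s}=n^{-\alpha/(3\alpha+1)}$, the claim follows from \eqref{eq:binary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Put $\Gamma_{ik}=\nabla f_i\cdot\nabla f_k$ and $\Gamma(\xi)=\sum_{i,k}\Gamma_{ik}\xi_i\xi_k$. On $f^{-1}(\mU)$ we have $\Gamma(\xi)>0$ for $\xi\ne0$, and every smooth $\mG$-measurable function is a smooth function of $f$. For smooth $a$ and $\phi$,
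\begin{equation}\label{eq:leib}
\Delta_\rho\{a\,\phi(f)\}=a\sum_{i,k}\Gamma_{ik}\,\partial_{ik}\phi(f)+\sum_i(a\Delta_\rho f_i+2\nabla a\cdot\nabla f_i)\,\partial_i\phi(f)+(\Delta_\rho a)\,\phi(f).
\end{equation}
Expand $\Delta_\rho^j(h\circ f)$ as in \eqref{eq:chain}. Let $A_j(\xi)$ and $B_j(\xi)$ be the sums $\sum a_\gamma\xi^\gamma$ over $|\gamma|=2j$ and over $|\gamma|=2j-1$. By \eqref{eq:leib}, $A_j=\Gamma(\xi)^j$, $B_1=\xi\cdot\Delta_\rho f$, and
\[
B_{j+1}=\Gamma(\xi)B_j+A_j\,\xi\cdot\Delta_\rho f+2\nabla A_j\cdot\nabla(\xi\cdot f).
\]
The function $A_s(\xi)$ is $\mG$-measurable for all $\xi$ exactly when $f$ is transnormal. This proves (c). If $f$ is transnormal, then $A_j$ is a smooth function of $f$ on $f^{-1}(\mU)$, so the last term of the recursion is $\mG$-measurable. By induction,
\[
QB_s(\xi)=s\,\Gamma(\xi)^{s-1}\,Q(\xi\cdot\Delta_\rho f).
\]
This proves (b).

For (a), we deal with the critical level sets by the method of analytic vectors \citep{Nelson1959}. By \eqref{eq:leib} with $a=1$, the operator $\Delta_\rho$ preserves the class of smooth $\mG$-measurable functions. Let $u$ be a polynomial in $f$, and let $v\in\ran(Q)$. Then $\langle\Delta_\rho^ju,v\rangle=0$ for all $j\ge0$. Since $u$ and the coefficients of $\Delta_\rho$ are analytic on a compact manifold, Cauchy's estimates give $\|\Delta_\rho^ju\|\le C^{j+1}(2j)!$; see \citet{Kotake1962}.

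Let $t_k^2$, $t_k\ge0$, be the distinct eigenvalues of $-\Delta_\rho$, and let $\pi_k$ be the eigenprojections. The last bound implies that $\sum_k\cosh(yt_k)|\langle\pi_ku,v\rangle|<\infty$ for small $y>0$. Therefore
\[
F(y)=\sum_k\cos(yt_k)\langle\pi_ku,v\rangle
\]
is analytic in a strip around the real line. All its derivatives vanish at zero, so $F\equiv0$. Averaging $F(y)\cos(yt_k)$ over long intervals gives $\langle\pi_ku,v\rangle=0$ for each $k$. Polynomials in the bounded function $f$ are dense in $\ran(\Pi)$. Hence every $\pi_k$ commutes with $\Pi$, and so does $T=\sum_{t_k>0}t_k^{-2s}\pi_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
On the sphere, the Gaussian kernel is a multiple of $\exp(t\,x^\top x')$ for some $t>0$. By the Funk--Hecke formula, $T$ acts on spherical harmonics of degree $k\ge1$ as a fixed multiple of the modified Bessel function $I_{k+(p-1)/2}(t)$. These numbers are positive and strictly decreasing in $k$ \citep{Soni1965}, and $T$ annihilates constants. So $T$ and $\Delta$ have the same eigenspaces.

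If $f$ is isoparametric, the preceding proof shows that $\Pi$ commutes with the projections onto these eigenspaces, and hence with $T$. Conversely, if $\Pi$ commutes with $T$, then it commutes with $\Delta$. In that case $\Delta f_i$ and $2\nabla f_i\cdot\nabla f_k=\Delta(f_if_k)-f_i\Delta f_k-f_k\Delta f_i$ are $\mG$-measurable.
\end{proof}

\section{Proofs of results in Section \ref{sec:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\delta$ be the supremum in the theorem. For each model in $\mathcal M_r$, conditioning on $X_1,\dots,X_n$ and Jensen's inequality give
\begin{equation}\label{eq:bv}
\delta^2\ge\|Q_fS(h\circ f)\|^2+\tfrac34\sum_iE\|Q_fw_i\|^2 .
\end{equation}
We have $Sm=\int K(x)m(x)\,dP_X(x)$, where $K(x)=\sum_iE(w_i\mid X_i=x)\in L_2$. Let $Q_0$ be the operator $Q_f$ for $f=1_B$. Then
\begin{equation}\label{eq:hs}
\|Q_0S\|\hs^2=\int\|Q_0K(x)\|^2dP_X(x)\le n\sum_iE\|Q_0w_i\|^2\le2n\delta^2 .
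\end{equation}
From now on we use the Hermitian inner product of Lebesgue measure on $A\cup B$, which changes only constants.

\emph{Step 1: comparing the two cubes.} Fix a smooth compactly supported $\chi$ that equals one on $[-1,6]$ and vanishes at $10$. For $\lambda\ge1$, the function $\phi_\lambda(z)=\chi(z)e^{2\pi i\lambda z}$ has $C^r$ norm $O(\lambda^r)$. Apply \eqref{eq:bv} to multiples of its real and imaginary parts. For every admissible $f$,
\begin{equation}\label{eq:test}
|\langle S(\phi_\lambda\circ f),v\rangle|\preceq\delta\lambda^r\|v\|\qquad\text{whenever }Q_fv=v .
\end{equation}
Let $f_A$ and $f_B$ be affine functions on $A$ and $B$ with values in $[-1,6]$. Suppose that their laws under Lebesgue measure have constant densities $\nu_A,\nu_B\ge1/5$ on an interval $\mathcal I$ whose length is a multiple of $1/\lambda$. Put
\[
F_A=1_Ae^{2\pi i\lambda f_A},\qquad v_A=\nu_A^{-1}1\{f_A\in\mathcal I\}F_A,
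\]
and define $F_B$ and $v_B$ likewise. Both $v_A$ and $v_B$ have integral zero and norm at most $5$. If $f$ equals $f_A$ on $A$ and $f_B$ on $B$, then $v_A-v_B$ is orthogonal to all functions of $f$. Apply \eqref{eq:test} to this $f$, and then to the two predictors obtained by replacing $f_B$ or $f_A$ by the constant $10$. We find that
\[
\langle S(F_A+F_B),v_A-v_B\rangle,\qquad\langle SF_A,v_B\rangle,\qquad\langle SF_B,v_A\rangle
\]
are all $O(\delta\lambda^r)$. Therefore
\begin{equation}\label{eq:compare}
\langle SF_A,v_A\rangle=\langle SF_B,v_B\rangle+O(\delta\lambda^r).
\end{equation}

\emph{Step 2: doubling the frequency.} For an integer $j\ge1$, let $e_j^A=1_Ae^{2\pi ijx_1}$ and $t_A(j)=\langle Se_j^A,e_j^A\rangle$. Define $t_B(j)$ likewise. Then $|t_A(1)|=G_n$. Use \eqref{eq:compare} twice with $\lambda=2j$ and $f_B=x_1$: first with $f_A=x_1/2$ and $\mathcal I=[0,1/2]$, and then with $f_A=(x_1+1)/2$ and $\mathcal I=[1/2,1]$. In both cases $F_A=e_j^A$ and $v_A=e_j^A/2$. Adding the two relations gives
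\[
t_A(j)=t_B(2j)+O(\delta j^r).
\]
The same holds with $A$ and $B$ exchanged. Summing a geometric series,
\begin{equation}\label{eq:doubling}
t_B(\lambda)=t_A(1)+O(\delta\lambda^r)\qquad\text{for }\lambda=2,8,32,\dots
\end{equation}

\emph{Step 3: many directions.} For such a $\lambda$, consider the $k\in\mathbb Z^p$ with $4\lambda\le k_1\le5\lambda$ and $|k_i|\le\lambda/p$ for $i\ge2$. There are at least $c\lambda^p$ of them. The function $f_A=k\cdot x/\lambda$ takes values in $[-1,6]$ and has the constant density $\lambda/k_1$ on $\mathcal I=[1,2]$. Take $f_B=x_1+1$, and write $F_k=1_Ae^{2\pi ik\cdot x}$. By \eqref{eq:compare} and \eqref{eq:doubling},
\[
|\langle SF_k,v_A\rangle|\ge G_n-C_2\delta\lambda^r .
\]
Since $Q_0v_A=v_A$ and the $F_k$ are orthonormal, \eqref{eq:hs} gives
\[
n\delta^2\ge c\,\lambda^p(G_n-C_2\delta\lambda^r)_+^2 .
\]
In particular, $\delta=0$ forces $G_n=0$, so assume $\delta>0$. If $G_n<2^{r+1}C_2\delta$, the theorem is immediate. Otherwise, take the largest admissible $\lambda$ with $2C_2\delta\lambda^r\le G_n$. Then $\lambda\asymp(G_n/\delta)^{1/r}$, and $n\delta^2\ge c\,G_n^2(G_n/\delta)^{p/r}$. This rearranges to the stated bound.
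\end{proof}

\end{document}
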